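# Accelerated Truncated Log-concave Sampling from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a reflective Hamiltonian sampler for a density proportional to $e^{-f}$ on a polytope in $\mathbb R^d$, where $f$ is strongly convex and smooth with condition number $\kappa$. Without a warm start, it reaches total variation error $\varepsilon$ in
$$\widetilde O\big(\kappa^{1/2}d^{1/4}+\kappa^{2/3}d^{1/6}\big)$$
expected steps and gradient evaluations. The hidden factor is polylogarithmic in $\kappa d/\varepsilon$ and independent of the polytope. This improves the bound $\widetilde O(\kappa d^2\ell^2)$ of Chalkis, Fisikopoulos, Papachristou and Tsigaridas, where $\ell$ is an assumed limit on the reflections per step. It also improves, in both parameters, the recent gradient complexity $\widetilde O(\kappa\sqrt d)$ of Liu and Chewi for this problem. We assume no limit on reflections and prove a bound on their expected number.

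## 1. Introduction

Consider sampling from $\pi(x)\propto e^{-f(x)}\mathbf 1\{x\in K\}$, where $K$ is a polytope and $f$ is $m$-strongly convex and $L$-smooth. Posteriors with linear constraints and flux distributions of metabolic networks are standard examples.

Chalkis et al. [1] proposed Reflective Hamiltonian Monte Carlo (ReHMC) for this task. Their main theorem states that it mixes in $\widetilde O(\kappa d^2\ell^2)$ steps, provided each step makes at most $\ell$ reflections. The best later gradient complexity we know is $\widetilde O(\kappa\sqrt d)$ [2]. Faster samplers exist for smooth densities on all of $\mathbb R^d$, but a hard constraint removes the smoothness they assume.

**Our Contribution.** We construct a variant, *Proximal ReHMC*, that needs $O(N\log^{9/2}(2\kappa d/\varepsilon))$ expected gradient evaluations, where
$$N=\kappa^{1/2}d^{1/4}+\kappa^{2/3}d^{1/6}.$$
For $\kappa\le\sqrt d$, this is the square root of the previous bound, up to logarithms. The whole run makes $\widetilde O(\gamma(d+\sqrt d\,N))$ expected reflections, where $\gamma$ is the sandwiching ratio.

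The outer iteration comes from [3, 4], where it is analyzed in $L^2$ for unconstrained targets and warm starts. Three ingredients let us treat constraints and cold starts.

1. We analyze that iteration in relative entropy. Half an oscillation gives an approximate subgradient of the smoothed potential, however many reflections occur. The functional Blaschke–Santaló inequality controls the rest of the step.
2. We correct the force by velocity jumps of constant rate. They produce almost no entropy, even far from equilibrium.
3. We redraw the normal velocity at each wall. Every reflection then transfers a constant expected momentum, so a virial identity counts the reflections.

**Notation.** We assume $f\in C^2(K)$, $mI\preceq\nabla^2f\preceq LI$ and $\kappa=L/m$. As in [1], the minimizer $x^*$ is interior to $K$, with $\mathbb B(x^*,r)\subseteq K\subseteq\mathbb B(x^*,R)$ and $\gamma=R/r$. We take $x^*=0$ and $f(0)=0$. The facets have outer unit normals $n_i$.

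We write $\mathcal N$ for the standard Gaussian on $\mathbb R^d$ and $\mathcal N_K(c,\Sigma)$ for a Gaussian conditioned on $K$. The scalar Gaussian density and distribution function are $\varphi$ and $\Phi$. Relative entropy is $\mathrm{KL}$, and $\mathrm{Ent}(\rho)=\int\rho\log\rho$. The half period of a unit oscillator is $t_*=3.14159\ldots$. The letter $C$ denotes universal constants.

## 2. Related Work

**First-order Unconstrained Methods.** Chen, Chewi, Lu and Zhang [3] and Yuan, Guo and Chen [4] accelerate the proximal sampler [5] to $\widetilde O(\kappa^{1/2}d^{1/4})$ queries from a warm start. We take from them the reflection of the auxiliary point, the half-period motion, and the freezing of the gradient at a random reference point.

Without a warm start, known bounds include $\widetilde O(\kappa^{6/7}d^{1/4})$ [4] and $\widetilde O(\kappa^{2/3}d^{1/3})$ [6]. For well-conditioned smooth targets on $\mathbb R^d$, the dimension dependence has been lowered to $d^{1/5}$ [7] and, at constant accuracy, to $d^{o(1)}$ [8]. Imitating a force by small velocity jumps appears in [9], with unbounded rates.

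**Constrained Sampling and HMC.** Given an oracle for truncated Gaussians, composite samplers use $\widetilde O(\kappa d)$ [5] and $\widetilde O(\kappa\sqrt d)$ [2] queries. Exact harmonic motion in a polytope is due to Pakman and Paninski [10], and the billiard walk is studied in [11]. Our reflection rule is a thermal wall from molecular simulation [12]. The same Rayleigh redraw is used in [4] for interior events.

**Mixing of Kinetic Samplers.** Accelerated $L^2$ convergence of continuous dynamics with specular reflection is proved in [13, 14, 15]. Lu [16] obtains accelerated entropy decay by pairing the velocity with the Brenier displacement, and [17] applies this to the bouncy particle sampler. Mitra et al. [18] prove entropy contraction for ideal randomized HMC on $\mathbb R^d$ by averaging over time. Our Lemmas 3 and 10 adapt the ideas of [16, 18] to walls and jumps.

## 3. Algorithm

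### 3.1 Proximal ReHMC

**Oracle model.** We know $x^*,m,L,r,R$ and may evaluate $\nabla f$ on $K$. The boundary oracle returns the first exit from $K$ of a line or a harmonic arc. For $M$ facets, either has a closed form costing $O(Md)$ operations. Arithmetic is exact, including the solution of the scalar equation (3).

**Parameters.** Let $\varepsilon\in(0,1)$. For a large universal constant $C_0$, chosen after all other constants, set
$$\Lambda=C_0\log\frac{2\kappa d}{\varepsilon},\quad \delta=e^{-\Lambda},\quad \eta=\Lambda^{-3}\min\{d^{-1/2},(\kappa d)^{-1/3}\},\quad \beta_0=\eta\sqrt d\,\Lambda .\tag{1}$$

App. B.1 discards a remote part of $K$ of mass at most $\varepsilon/4$ and changes the unit of length, without increasing $\gamma$. Afterwards $\pi$ has log-Sobolev constant at most $\sigma^2$, for a known $\sigma$, and
$$\nabla^2f\preceq\eta I,\qquad 1\le\sigma^2\le\kappa/\eta,\qquad \sigma\le CR,\qquad R,\sigma,d,\kappa,1/\varepsilon\le e^{\Lambda/20}.\tag{2}$$
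We use this normalization from now on. Define
$$\pi_y(x)\propto\pi(x)e^{-|x-y|^2/2},\qquad e^{-V}=\pi*\mathcal N .$$
If $(x,p)\sim\pi\otimes\mathcal N$ and $y=x\pm p$, then $y\sim e^{-V}$ and $x\mid y\sim\pi_y$.

**Hamiltonian Dynamics.** The *plain dynamics* for $\mu\propto e^{-\omega^2|x-c|^2/2}\mathbf 1_K$, with $\omega\ge0$, follows
$$\dot x=v,\qquad \dot v=-\omega^2(x-c).$$
When the arc is about to leave $K$, choose the first constraint $i$ that it would immediately violate and set
$$v\leftarrow v-(\langle v,n_i\rangle+\varrho)n_i .$$
Here $\varrho$ is a fresh variable with density $se^{-s^2/2}$ on $s>0$. We call this event a reflection. Every run starts with an independent $v_0\sim\mathcal N$.

**Discretization.** The *corrected dynamics at $y$* first draws an anchor:
$$a_0=0,\qquad a_{j+1}\sim\mathcal N_K(y-\nabla f(a_j),I),\qquad a=a_{\lceil\Lambda\rceil}.$$
It then follows the plain dynamics with $\omega=1$ and $c=y-\nabla f(a)$, interrupted by two independent Poisson clocks of rate one. When a clock rings, compute
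$$b=\nabla f(x)-\nabla f(a),\qquad \beta=|b|,\qquad u=\langle v,b/\beta\rangle .$$
Only the component $u$ of the velocity is changed. If $b=0$, nothing happens.

- **First clock.** Set $u\leftarrow\Psi(u)$. If $\beta>\beta_0$, then $\Psi(u)=u-\beta$. Otherwise, for $|u|\le\Lambda$, $\Psi(u)$ is the unique root below $1/\beta$ of
$$\Phi(\Psi)+\beta\varphi(\Psi)=\Phi(u).\tag{3}$$
Outside $[-\Lambda,\Lambda]$, extend $\Psi$ continuously with slope one.
- **Second clock.** Redraw $u\sim\varphi$ with probability
$$\lambda(u)=\frac{72\beta^2\Lambda}{|u|}\,\mathbf 1\{|u|>\Lambda,\ \beta\le\beta_0\}.$$

Let $\mathrm{Run}_y(x,t)$ be the position at time $t$, starting from $x$.

> **Algorithm 1 (Proximal ReHMC).** Put $\alpha=1/(2\sigma)$ and draw $x\sim\mathcal N_K(0,L^{-1}I)$. Perform the following *epoch* $\lceil\Lambda^2\rceil$ times, then return $x$.
>
> 1. Draw $p\sim\mathcal N$ and an integer $k\ge0$ with $\Pr[k=j]=\alpha(1-\alpha)^j$.
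> 2. Make $k$ *steps*: $\ y\leftarrow x+p$, $\ x\leftarrow\mathrm{Run}_y(x,t_*)$, $\ p\leftarrow x-y$.
> 3. With probability $1/2$, set $x\leftarrow\mathrm{Run}_{x+p}(x,t)$, where $t$ is exponential with mean one.

**Cost per step.** A run uses $O(\Lambda)$ gradients for the anchor and $O(1)$ expected gradients for the clocks. Truncated Gaussian draws use no gradients. Section 4 implements them with the boundary oracle.

### 3.2 Mixing Time Analysis

We first analyze the algorithm with exact truncated Gaussian draws. All initial relative entropies below are assumed finite.

**Starts.** We use the same start as [1]. Its warmness can be bounded independently of $\gamma$.

**Lemma 1 (App. C.1).** *The density of $\mathcal N_K(0,L^{-1}I)$ is at most $\kappa^{d/2}\pi$.*

The initial entropy can still be of order $d\log\kappa$, so the next estimates must hold far from equilibrium.

**Entropy Bounds.** Fix $y$, start the corrected dynamics from $x_0\sim\rho$, and put $H_0=\mathrm{KL}(\rho\|\pi_y)$. Let $H_t^a$ be the relative entropy of $(x_t,v_t)$, given $a$, with respect to $\pi_y\otimes\mathcal N$.

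**Lemma 2 (App. C.2).** $\ \mathbb E_aH_t^a\le(H_0+2\delta t)e^{16\eta^2t}$.

A run of exponential duration contracts the entropy of the position.

**Lemma 3 (App. C.4).**

*(i) Suppose the target $\mu$ of the plain dynamics has log-Sobolev constant at most $s^2$. A run of exponential duration with mean $s$ multiplies $\mathrm{KL}(\cdot\|\mu)$ by at most $9/10$.*

*(ii) After a corrected run of exponential duration with mean one, the position has relative entropy at most $\frac{19}{20}H_0+4\delta$ with respect to $\pi_y$.*

**Momentum Bounds.** A step changes $p$ by $x_0+x_{t_*}-2y$. The next lemma says that the mean change is $-2$ times an approximate subgradient of $V$ at $y$.

**Lemma 4 (App. C.5).** *For every $z\in\mathbb R^d$,*
$$\tfrac12\mathbb E\langle y-z,\ x_0+x_{t_*}-2y\rangle\le V(z)-V(y)+C\Lambda(H_0+\delta)+\frac{|y-z|^2}{100\sigma^2}.$$

Between runs, the auxiliary point moves from $x-p$ to $x+p$. We control this move without a Taylor expansion.

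**Lemma 5 (App. C.6).** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and superlinear. Put $\xi=\mathrm{id}-\nabla\psi$ and $\mathcal L=\log\det\nabla^2\psi$. For any law $Q$ of $(x,p)$ under which the terms are integrable,*
$$\tfrac12\mathbb E_Q\big[\langle\xi(x+p)-\xi(x-p),p\rangle+\mathcal L(x+p)+\mathcal L(x-p)\big]\le2\,\mathbb E_Q\mathrm{KL}(Q(\cdot\mid x)\|\mathcal N).$$

Lemmas 4 and 5 control the potential and the entropy parts of one relative entropy. Together they give a contraction.

**Lemma 6 (App. C.7).** *If an epoch maps the law $\rho$ to $\rho'$, then*
$$\mathrm{KL}(\rho'\|\pi)\le\Big(1-\frac1{C\Lambda}\Big)\mathrm{KL}(\rho\|\pi)+C\sigma\delta .$$

**Main Result.**

**Theorem 1 (App. E).** *Let $N=\kappa^{1/2}d^{1/4}+\kappa^{2/3}d^{1/6}$. Proximal ReHMC, implemented as in Section 4, returns a point whose law is within total variation distance $\varepsilon$ of the original target. Including initialization, it uses in expectation*

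- *$O(N\log^{7/2}(2\kappa d/\varepsilon))$ steps,*
- *$O(N\log^{9/2}(2\kappa d/\varepsilon))$ evaluations of $\nabla f$, all inside $K$, and*
- *$O\big(\gamma(d+\sqrt d\,N)\log^{13/2}(2\gamma\kappa d/\varepsilon)\big)$ reflections and boundary oracle calls.*

**Implications for Uniform Sampling.** For $\omega=0$, the plain dynamics is a billiard walk with thermal walls.

**Corollary 1 (App. D.1).** *Let $\mathbb B(0,r)\subseteq K\subseteq\mathbb B(0,\gamma r)$ and $\mu\propto e^{-\omega^2|x|^2/2}\mathbf 1_K$ with $\omega\ge0$. Starting from the uniform law on a suitable ball, $O(\log(2d\log(e\gamma)/\varepsilon))$ plain runs reach total variation error $\varepsilon$. Each makes $O(d\gamma\log(e\gamma))$ expected reflections.*

For comparison, the classical bound for Hit-and-Run is $\widetilde O(d^2\gamma^2)$ chords [19]. The billiard bound in [15] uses the sharper Poincaré constant, but assumes a warm start and has simulation cost linear in the warmness.

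## 4. Implementation

Put $\Lambda'=\Lambda+\log\gamma$. We make three changes to Algorithm 1.

1. Draw the initial point by Corollary 1, with accuracy $e^{-2\Lambda'}$.
2. To draw from $\mathcal N_K(c,I)$ when the current position is $x$, start uniformly in $(1-s)x+s\mathbb B(0,r)$, where $s=1/(2+2R)$. Perform $\lceil50\Lambda'\rceil$ plain runs of exponential duration with mean one.
3. Stop and return $0$ if the total number of reflections exceeds $\gamma^2/\delta$.

**Lemma 7 (App. D.2).** *These changes alter the output law by at most $\varepsilon/2$ in total variation. The expected number of reflections is $O(\Lambda'^5\gamma(d+\sigma\sqrt d))$.*

## 5. Discussion

**Competitors.** The table omits logarithmic factors.

| Method | Constraints | Needs an $O(1)$-warm start | Gradient queries |
|---|---|---|---|
| ReHMC [1] | yes | no | $\kappa d^2\ell^2$ |
| Liu and Chewi [2] | yes | no | $\kappa d^{1/2}$ |
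| Exact diffusion simulation [6] | no | no | $\kappa^{2/3}d^{1/3}$ |
| Reflected proximal methods [3, 4] | no | yes | $\kappa^{1/2}d^{1/4}$ |
| The same with warm-up [4] | no | no | $\kappa^{6/7}d^{1/4}$ |
| Theorem 1 | yes | no | $\kappa^{1/2}d^{1/4}+\kappa^{2/3}d^{1/6}$ |

Taking $K$ to be a large cube, Theorem 1 also improves the two unconstrained cold-start rows. It does not match the dimension dependence of [7, 8] for smooth unconstrained targets.

**Scope.** The theorem concerns a modified sampler and says nothing new about the leapfrog chain of [1]. The comparison above is in gradient queries. Boundary calls are counted separately and depend linearly on $\gamma$. We report no experiments.

## 6. Conclusions & Future Work

Polytope constraints and a cold start are compatible with sublinear dependence on $\kappa$ and $d^{1/4}$ dependence on the dimension. The term $\kappa^{2/3}d^{1/6}$ comes from the requirement $\eta\lesssim(\kappa d)^{-1/3}$ in Lemma 4. We do not know whether it can be removed, or whether $\widetilde O(d\gamma)$ total reflections suffice for general $f$.

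# Supplementary Material

## A. Standard Tools

We use the chain rule, convexity and data processing for $\mathrm{KL}$, Pinsker's inequality, and the following facts.

**(T1) Variational formula.** We have $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$, and optimizing over bounded $g$ recovers $\mathrm{KL}$. In particular,
$$|\mathbb E_Pv|^2\le2\mathrm{KL}(P\|\mathcal N),\qquad \mathbb E_P|v|^2\le4\mathrm{KL}(P\|\mathcal N)+2d .$$

**(T2) Log-Sobolev inequalities [20, 21].** A law $\mu$ has log-Sobolev constant at most $s^2$ if $\mathrm{KL}(\rho\|\mu)\le\frac{s^2}2\mathbb E_\rho|\nabla\log(\rho/\mu)|^2$ for all $\rho$. This implies
$$W_2^2(\rho,\mu)\le2s^2\mathrm{KL}(\rho\|\mu),\qquad \mathrm{Var}_\mu g\le s^2\,\mathrm{Lip}(g)^2 .$$
These constants are subadditive under convolution. An $m$-strongly log-concave law on a convex set has constant at most $1/m$. A log-concave law supported in $\mathbb B(0,R)$ has constant at most $C_1^2R^2$, for a universal $C_1\ge1$.

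**(T3) Brenier maps [22].** For densities $\rho,\nu$ with finite second moments, the optimal map from $\rho$ to $\nu$ is the gradient of a convex function $\psi$. Its Alexandrov Hessian satisfies $\rho=\nu(\nabla\psi)\det\nabla^2\psi$, $\rho$-almost everywhere. For any finite convex $\psi$ and $g\ge0$, we have $\int g(\nabla\psi)\det\nabla^2\psi\le\int g$.

**(T4) Ball's functional Santaló inequality (see [23]).** If $\phi$ is even and convex with $0<\int e^{-\phi}<\infty$, then $\int e^{-\phi}\int e^{-\phi^*}\le(2\pi)^d$.

**(T5) Concentration about the mode.** If $\mu\propto e^{-U}\mathbf 1_K$ is $1$-strongly log-concave with mode $\hat x$, then
$$\mathbb E|x-\hat x|^2\le d,\qquad \mathbb Ee^{|x-\hat x|^2/4}\le2^{d/2}.$$
Indeed, $U(\hat x+se)-s^2/2$ is nondecreasing along every unit ray. Hence $|x-\hat x|$ is stochastically dominated by the norm of a standard Gaussian.

## B. The Reflective Dynamics

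### B.1 Normalization

Let $R'^2=(2d+4\log(4/\varepsilon))/m$. By (T5), $\pi(|x|>R')\le\varepsilon/4$. Replace $K$ by
$$\big(\min\{1,R'/r\}\,K\big)\cap[-R',R']^d .$$
This polytope lies in $K$ and contains $K\cap\mathbb B(0,R')$, so the target changes by at most $\varepsilon/4$. Its radii can be taken as $\min\{r,R'\}$ and $\min\{\gamma\min\{r,R'\},\sqrt dR'\}$. Rename them $r,R$.

Put $\sigma_0=\min\{m^{-1/2},C_1R\}$. Take $h=\min\{\sigma_0,\sqrt{\eta/L}\}$ as the unit of length and set $\sigma=\sigma_0/h$. The log-Sobolev bound and the first three parts of (2) follow. The last part holds for large $C_0$, because each listed quantity is at most $\Lambda^{3/2}(2\kappa d/\varepsilon)^C$.

With $\theta=82\beta_0\Lambda$, equations (1) and (2) give
$$\beta_0\le\Lambda^{-2},\qquad \theta\beta_0\le\tfrac1{100},\qquad \eta^2\sigma\le\Lambda^{-9/2},\qquad \theta^2\eta^2\sigma^2\le C\Lambda^{-5}.\tag{4}$$

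### B.2 The mean force

Suppose $0<\beta\le\beta_0$, so that $\beta\Lambda\le1/100$. The function $\Phi(w)+\beta\varphi(w)$ has derivative $(1-\beta w)\varphi(w)$, which is positive for $w<1/\beta$.

For $|u|\le\Lambda$ and $|w-u|\le2\beta$, we have $|\varphi(w)/\varphi(u)-1|\le3\beta\Lambda$. At $w=u-\beta\pm10\beta^2\Lambda$, the quantity
$$\frac{\Phi(w)+\beta\varphi(w)-\Phi(u)}{\varphi(u)}$$
therefore differs from $\pm10\beta^2\Lambda$ by at most $7\beta^2\Lambda$. So the root in (3) exists, $\Psi$ is an increasing piecewise $C^1$ bijection, and
$$|\Psi(u)-u+\beta|\le10\beta^2\Lambda\qquad\text{for all }u.\tag{5}$$

Define $e(u)=\Psi(u)-u+\beta-\lambda(u)u$, which vanishes when $\beta>\beta_0$. Then
$$|e(u)|\le\theta\min\{\beta,\beta_0\},\qquad \Big|\int e\varphi\Big|\le\delta .\tag{6}$$
The first bound follows from (5) and the definition of $\lambda$. For the second, $\lambda(u)u$ is odd, and (3) gives
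$$\int_{-\Lambda}^{\Lambda}\Psi\varphi=\int_{\Psi(-\Lambda)}^{\Psi(\Lambda)}w(1-\beta w)\varphi(w)\,dw .$$
Over the whole line, the right side would equal $-\beta$. The omitted tails on both sides total at most $C\int_{|w|>\Lambda-1}(1+w^2)\varphi\le\delta$.

Thus the flow and the clocks together exert the mean force
$$F=-\nabla U(x)+\mathcal E,\qquad U=f+\tfrac12|\cdot-y|^2,\qquad \mathcal E=e(u)\,b/\beta ,$$
with $\mathcal E=0$ when $b=0$. For the plain dynamics we use the same notation, with $U=\frac{\omega^2}2|\cdot-c|^2$ and $\mathcal E=0$.

### B.3 Well-posedness and invariance

Fix the anchor, if there is one. Let $\ell_t$ count the reflections up to time $t$.

**Lemma 8.** *Both $\mathbb E\ell_t$ and $\mathbb E\sup_{s\le t}|v_s|^2$ are finite. For a smooth vector field $\phi$ and a $C^1$ weight $w$,*
$$\begin{aligned}\mathbb E\big[w\langle\phi(x),v\rangle\big]_0^t={}&\int_0^t\mathbb E\big[w'\langle\phi,v\rangle+w\,v^\top\nabla\phi\,v+w\langle\phi,F\rangle\big]ds\\&-\mathbb E\sum_{\text{reflections}}w\,(\langle v^-,n_i\rangle+\varrho)\langle\phi,n_i\rangle ,\end{aligned}\tag{7}$$
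*where $v^-$ is the velocity just before the reflection. Moreover,*
$$r\,\mathbb E\ell_t\le R(\mathbb E|v_0|+\mathbb E|v_t|)+\int_0^t\mathbb E\big[|v|^2+\langle x,F\rangle\big]ds .\tag{8}$$
*The plain dynamics preserves $\mathsf M=\mu\otimes\mathcal N$.*

*Proof.* Stop the process just after its $k$-th reflection. Let $l_k\le k$ be the expected number of reflections of the stopped process up to time $t$.

The flow changes $|v|$ at a bounded rate, and the first clock changes it by a bounded amount. A redraw increases $|v|^2$ by at most the square of the new component. Since $\mathbb E\varrho^2=2$, we get $\mathbb E\sup|v|^2\le A+4l_k$. Here $A<\infty$ depends on $t$, the instance and $\mathbb E|v_0|^2$, but not on $k$.

For the stopped process, (7) is the chain rule with the Poisson jumps compensated. Take $\phi(x)=x$ and $w=1$. At a reflection, $\langle v^-,n_i\rangle\ge0$, $\langle x,n_i\rangle\ge r$ and $\mathbb E\varrho\ge1$. Therefore
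$$rl_k\le2R\sqrt{A+4l_k}+t\,(A+4l_k+R\sup|F|).$$
For $t\le r/8$, this bounds $l_k$ uniformly in $k$. The same identity then bounds the expected total impulse $\sum(\langle v^-,n_i\rangle+\varrho)$. Let $k\to\infty$ and repeat on consecutive time intervals. This proves the finiteness claims, (7) and (8).

For invariance, consider the region $(0,t)\times K^o\times\mathbb R^d$. Free motion preserves the density of $\mathsf M$ and phase-space volume. It therefore carries the entering flux onto the exiting flux. The entering flux consists of $\mathsf M$ at time zero and the boundary measure
$$|\langle v,n_i\rangle|\,\mathsf M(x,v)\,dS\,dv\,ds$$
on inward velocities. The exiting flux consists of $\mathsf M$ at time $t$ and the same boundary measure on outward velocities. Arcs that end tangentially or on a lower-dimensional face form a null set.

Under the boundary measure, the normal speed has the law of $\varrho$, independently of the other variables. So the reflection rule maps the outward flux onto the inward flux.

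Start from $\mathsf M$. By induction on $k$, the intensity of the first $k$ reflections is dominated by the outward flux. Consequently, the law at time $t$ on the event $\{\ell_t\le k\}$ is dominated by $\mathsf M$. As $k\to\infty$ its mass tends to one, which forces equality in the limit. ∎

## C. Mixing Time Analysis

### C.1 Starts and anchors

*Proof of Lemma 1.* Since $\frac m2|x|^2\le f(x)\le\frac L2|x|^2$, the density ratio is at most
$$\frac{\int_Ke^{-m|x|^2/2}}{\int_Ke^{-L|x|^2/2}}=\kappa^{d/2}\,\frac{\int_{K/\sqrt\kappa}e^{-L|x|^2/2}}{\int_Ke^{-L|x|^2/2}}\le\kappa^{d/2}.\qquad∎$$

**Lemma 9.** *For every $y$, the anchor satisfies $W_2(\mathrm{Law}(a),\pi_y)\le1$. If $x\sim\pi_y$ is independent of $a$, then $\mathbb Ee^{|x-a|^2/16}\le e^{2d}$.*

*Proof.* The mode of $\pi_y$ satisfies $\hat x=\mathrm{proj}_K(y-\nabla f(\hat x))$. Given $a_j$, the mode of $a_{j+1}$ is $\mathrm{proj}_K(y-\nabla f(a_j))$, which is within $\eta|a_j-\hat x|$ of $\hat x$.

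Put $M_j=\log\mathbb Ee^{|a_j-\hat x|^2/8}$. By (T5) and Jensen's inequality,
$$M_{j+1}\le\tfrac d2\log2+2\eta^2M_j,\qquad M_0\le R^2/8 .$$
Hence $M_j\le d$ for $j\ge\lceil\Lambda\rceil-1$. The second claim follows from $|x-a|^2\le2|x-\hat x|^2+2|a-\hat x|^2$ and (T5).

Let $a'$ be the penultimate iterate. Apply both inequalities of (T2) to $\mathcal N_K(y-\nabla f(a'),I)$ and average over $a'$. This gives
$$W_2^2(\mathrm{Law}(a),\pi_y)\le\mathbb E|\nabla f(x)-\nabla f(a')|^2\le C\eta^2d\le1 .\qquad∎$$

### C.2 Proof of Lemma 2

**A weighted process.** Fix $a$ and let $\mathsf M=\mathcal N_K(y-\nabla f(a),I)\otimes\mathcal N$. For $\beta\le\beta_0$, put $G(u)=1-\beta\,\mathrm{clip}(u)$, where clipping is to $[-2\Lambda,2\Lambda]$. Otherwise put $G=1$. When $\beta=0$, take $\Psi=\mathrm{id}$ along any fixed direction.

Give a jump from $u$ the weight
$$k_1(u)=\frac{G(\Psi(u))\,\varphi(\Psi(u))\,\Psi'(u)}{\varphi(u)}$$
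for the first clock, and $k_2(u)=e^{u^2/4}$ for a redraw by the second clock. Let $\mathsf J$ be the resulting weighted jump-rate kernel. A change of variables gives $\mathsf M\mathsf J=\Gamma\mathsf M$, where
$$\Gamma=G(u)+\iota,\qquad \iota=\int\lambda(u)e^{u^2/4}\varphi(u)\,du\le\sqrt2e^{-\Lambda^2/4}\le\delta .$$
Define the path weight
$$Z_t=\exp\Big(\int_0^t(1+\lambda-\Gamma)\,ds\Big)\prod_{\text{jumps}}k .$$

We claim that, starting from $\mathsf M$, the $Z_t$-weighted law of $(x_t,v_t)$ is at most $\mathsf M$. Let $\widetilde P_t$ be the plain dynamics killed at rate $\Gamma$. The weighted law with at most $j$ jumps satisfies
$$\mathsf M^j_t=\mathsf M\widetilde P_t+\int_0^t\mathsf M^{j-1}_s\mathsf J\widetilde P_{t-s}\,ds,\qquad \mathsf M^{-1}_t=0 .$$
Invariance and Duhamel's formula give $\mathsf M=\mathsf M\widetilde P_t+\int_0^t(\Gamma\mathsf M)\widetilde P_{t-s}\,ds$. Induction yields $\mathsf M^j_t\le\mathsf M$, proving the claim.

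Apply (T1) on path space to $g(x_t,v_t)+\log Z_t$, comparing the actual start with the start $\mathsf M$. Optimizing over bounded $g$ shows that the entropy relative to $\mathsf M$ increases by at most $-\mathbb E\log Z_t$.

Changing the reference to $\pi_y\otimes\mathcal N$ adds $\mathbb E[f(x_t)-\langle\nabla f(a),x_t\rangle]$ and a constant. The added term has derivative $\mathbb E[\beta u]$. Hence $H^a_t\le H_0+\int_0^t\mathbb E\,\mathcal P\,ds$, where
$$\mathcal P=G(u)-1+\beta u-\log k_1(u)+\iota-\lambda(u)\big(1+u^2/4\big).$$

**Bounding the production.** There are three cases.

- If $\beta>\beta_0$, direct substitution gives $\mathcal P=\beta^2/2$.
- If $\beta\le\beta_0$ and $|u|\le\Lambda$, differentiating (3) gives $k_1=1$. Thus $\mathcal P=\iota$.
- If $\beta\le\beta_0$ and $|u|>\Lambda$, put $\Delta=\Psi(u)-u$. The terms of $\mathcal P$ before $\iota$ equal
$$[G-1-\log G](u)+\log\frac{G(u)}{G(\Psi(u))}+u(\Delta+\beta)+\frac{\Delta^2}2 .$$
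By (5), this is at most
$$4\beta^2\Lambda^2+2\beta^2+10\beta^2\Lambda|u|+\beta^2\le18\beta^2\Lambda|u|=\lambda(u)u^2/4 .$$

In every case,
$$\mathcal P\le\delta+\tfrac12\beta^2\,\mathbf 1\{\beta>\beta_0\}.$$
In particular, $H_t^a$ grows at most linearly in $t$, because $\beta$ is bounded on $K$.

**Averaging over the anchor.** Put $H_s=\mathbb E_aH^a_s$ and $D=|x_s-a|$. Then $\beta\le\eta D$, so $\beta>\beta_0$ forces $D>\Lambda\sqrt d$. Apply (T1) with reference $\mathrm{Law}(a)\otimes\pi_y$. Lemma 9 gives
$$\mathbb E\big[D^2\mathbf 1\{D>\Lambda\sqrt d\}\big]\le32\big(H_s+e^{2d-\Lambda^2d/32}\big)\le32(H_s+\delta).$$
Thus $H_t\le H_0+2\delta t+16\eta^2\int_0^tH_s\,ds$, and Grönwall's inequality finishes the proof. ∎

### C.3 A transport inequality along the dynamics

Consider either dynamics, with the anchor fixed. Let $w$ be an exponential density on $[0,\infty)$, or $w(t)=\frac12\sin t$ on $[0,t_*]$.

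Write $\bar{\mathbb E}$ for expectation at an independent time with density $w$. Let $\bar\rho$ be the law of the position at that time. Let $J(x)$ be the entropy of the velocity given that position, relative to $\mathcal N$, and put $J=\bar{\mathbb E}J(x)$. With $\mu\propto e^{-U}\mathbf 1_K$, convexity and the chain rule give
$$\mathrm{KL}(\bar\rho\|\mu)+J\le\int w(t)\,\mathrm{KL}\big(\mathrm{Law}(x_t,v_t)\,\|\,\mu\otimes\mathcal N\big)\,dt<\infty .\tag{9}$$
By (6) and Pinsker's inequality,
$$\big\|\bar{\mathbb E}[\mathcal E\mid x]\big\|_{L^2(\bar\rho)}\le\tfrac1{100}\sqrt{2J}+\delta .\tag{10}$$

**Lemma 10.** *Let $\nu$ be a density on $K$ with bounded logarithm, and let $S$ be the Brenier map from $\bar\rho$ to $\nu$. Then*
$$-\int w'(t)\,\mathbb E\langle x_t-S(x_t),v_t\rangle\,dt\le2J+\mathrm{Ent}(\nu)-\mathrm{Ent}(\bar\rho)+\bar{\mathbb E}\langle x-S(x),F\rangle .$$

*Proof.* Write $S=\nabla\psi$. Replacing $\psi$ by $\sup_{z\in K}(\langle\cdot,z\rangle-\psi^*(z))$, we may assume that it is finite on $\mathbb R^d$ with all subgradients in $K$. Let $A$ be its Alexandrov Hessian.

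Let $S_\epsilon$ be a standard mollification of $S$. It is smooth, takes values in $K$, and converges to $S$ almost everywhere. The singular part of the distributional Hessian is positive semidefinite. Hence $\nabla S_\epsilon$ dominates the mollification of $A$, which is positive semidefinite and converges to $A$ almost everywhere.

Apply (7) with $\phi=\mathrm{id}-S_\epsilon$. On facet $i$ we have $\langle x-S_\epsilon(x),n_i\rangle\ge0$, so reflections contribute a nonpositive term.

The term at time zero vanishes because $v_0$ is centered and independent of $x_0$. The terminal term also vanishes: either $w(t_*)=0$, or $w$ decays exponentially while $\mathbb E|v_t|^2$ grows at most linearly, by (T1) and App. C.2.

The law of each $x_t$ is absolutely continuous. Dominated convergence, together with Fatou's lemma for $v^\top\nabla S_\epsilon v$, now gives
$$-\int w'\,\mathbb E\langle x-S(x),v\rangle\,dt\le\bar{\mathbb E}\big[|v|^2-v^\top Av+\langle x-S(x),F\rangle\big].$$

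Since $\mathbb E_{\mathcal N}e^{(|v|^2-v^\top Av)/2}=(\det A)^{-1/2}$, (T1) yields
$$\bar{\mathbb E}\big[|v|^2-v^\top Av\mid x\big]\le2J(x)-\log\det A(x).$$
Finally, (T3) gives $\bar{\mathbb E}\log\det A=\mathrm{Ent}(\bar\rho)-\mathrm{Ent}(\nu)$. ∎

### C.4 Proof of Lemma 3

Take $w(t)=e^{-t/s}/s$ and $\nu=\mu$. In case (ii), $\mu=\pi_y$ and $s=1$. Put $I=\mathrm{KL}(\bar\rho\|\mu)$.

By (T2), $\bar{\mathbb E}|x-S(x)|^2\le2s^2I$. By (T1), the left side of Lemma 10 is therefore at least $-2\sqrt{IJ}$. Convexity of $U$ gives
$$\mathrm{Ent}(\mu)-\mathrm{Ent}(\bar\rho)-\bar{\mathbb E}\langle x-S(x),\nabla U(x)\rangle\le-I .$$
Together with (10), this yields
$$I\le2J+2.02\sqrt{IJ}+\delta\sqrt{2I}\le0.55I+4.05J+10\delta^2 .$$
Hence $I\le\frac9{10}(I+J)+\delta$.

In case (i), the $\delta$ terms are absent, and $I+J$ is at most the initial entropy by (9) and invariance. In case (ii), (9) and Lemma 2 give $\mathbb E_a(I+J)\le1.01H_0+3\delta$. Average over $a$ and use convexity of $\mathrm{KL}$. ∎

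### C.5 Proof of Lemma 4

Put $\xi=y-z$ and $X_t=x_t-y$. By Lemma 2, $\mathbb E_aH^a_t\le H^*:=2H_0+13\delta$ for $t\le t_*$.

**Cancelling the harmonic force.** Fix $a$. Apply Lemma 10 with $w=\frac12\sin t$ and $\nu=\pi_z$. Define $\zeta(x)=x-S(x)-\xi$, so that $|\zeta|\le2R+|\xi|$.

Since $\dot X=v$, integration by parts gives
$$-\int w'\,\mathbb E\langle\xi,v_t\rangle\,dt=\tfrac12\mathbb E\langle\xi,X_0+X_{t_*}\rangle-\bar{\mathbb E}\langle\xi,X\rangle .$$
Also $X-\zeta=S(x)-z$. Convexity of $f$ therefore gives
$$-\langle x-S(x),\nabla U(x)\rangle\le f(S(x))+\tfrac12|S(x)-z|^2-U(x)-\langle\xi,X\rangle-\tfrac12|\zeta|^2 .$$
By the definition of $V$,
$$\mathrm{Ent}(\pi_z)+\mathbb E_{\pi_z}\big[f+\tfrac12|\cdot-z|^2\big]-\mathrm{Ent}(\bar\rho)-\bar{\mathbb E}U=V(z)-V(y)-\mathrm{KL}(\bar\rho\|\pi_y).$$
Substitute these three relations into Lemma 10. The terms $\bar{\mathbb E}\langle\xi,X\rangle$ cancel, leaving
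$$\begin{aligned}\tfrac12\mathbb E\langle\xi,X_0+X_{t_*}\rangle\le{}&V(z)-V(y)+2J-\tfrac12\bar{\mathbb E}|\zeta|^2\\&+\tfrac12\int_0^{t_*}\cos t\ \mathbb E\langle\zeta(x_t),v_t\rangle\,dt+\bar{\mathbb E}\langle\zeta,\mathcal E\rangle+\bar{\mathbb E}\langle\xi,\mathcal E\rangle .\end{aligned}\tag{11}$$

**The terms containing $\zeta$.** By (T1),
$$\tfrac12|\mathbb E\langle\zeta(x_t),v_t\rangle|\le\tfrac12\sqrt{2H_t^a\,\mathbb E|\zeta(x_t)|^2}\le\frac{\sin t}8\,\mathbb E|\zeta(x_t)|^2+\frac{H^a_t}{\sin t}.$$
Use the last bound on $[\delta,t_*-\delta]$. On the two remaining intervals, use the middle bound with $|\zeta|\le2R+|\xi|$. By (10), we also have
$$\bar{\mathbb E}\langle\zeta,\mathcal E\rangle\le\tfrac14\bar{\mathbb E}|\zeta|^2+J+2\delta^2 .$$

The resulting multiples of $\bar{\mathbb E}|\zeta|^2$ total at most $\frac12$, so the negative term in (11) absorbs them. What remains no longer involves $S$, and we average it over $a$. Since $\mathbb E_aJ\le H^*$ and $\int_\delta^{t_*-\delta}dt/\sin t\le3\Lambda$, all error terms except $\bar{\mathbb E}\langle\xi,\mathcal E\rangle$ contribute at most
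$$C\Lambda H^*+2\delta^2+\delta(2R+|\xi|)\sqrt{2H^*}\le C\Lambda H^*+\delta|\xi|^2 .\tag{12}$$
Here we used $\delta R^2\le1$ and $H^*\ge\delta$.

**The last term.** Let $\tau(a,x)$ be the total variation distance between the conditional law of $v$ and $\mathcal N$. Then $\mathbb E_a\bar{\mathbb E}\tau^2\le\min\{1,H^*\}$. Since $\mathcal E$ is parallel to $b$, (6) gives
$$\mathbb E_a\bar{\mathbb E}\langle\xi,\mathcal E\rangle\le2\theta\,\mathbb E_a\bar{\mathbb E}\big[|\langle\xi,b\rangle|\,\tau\big]+\delta|\xi| .$$

Write $\langle\xi,b\rangle=\chi(x)-\chi(a)$, where $\chi=\langle\xi,\nabla f-\mathbb E_{\pi_y}\nabla f\rangle$. This function is $\eta|\xi|$-Lipschitz. By (T2) and an optimal coupling, every law $\rho'$ on $K$ satisfies
$$\|\chi\|_{L^2(\rho')}\le\eta|\xi|\big(1+W_2(\rho',\pi_y)\big).$$
The distance is at most $\sqrt{2H^*}$ for the law of $x$, and at most $1$ for the law of $a$ by Lemma 9. Cauchy–Schwarz now gives
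$$\begin{aligned}\mathbb E_a\bar{\mathbb E}\langle\xi,\mathcal E\rangle&\le2\theta\eta|\xi|\,(3+\sqrt{2H^*})\min\{1,\sqrt{H^*}\}+\delta|\xi|\\&\le H^*+\delta+(25\theta^2\eta^2+\delta)|\xi|^2 .\end{aligned}\tag{13}$$

By (2) and (4), $25\theta^2\eta^2+2\delta\le1/(100\sigma^2)$. Combining (11)–(13) proves the lemma. ∎

### C.6 Proof of Lemma 5

Fix $x$. The function $\phi(p)=\frac12(\psi(x+p)+\psi(x-p))$ is even, convex and superlinear. Almost everywhere, $\langle\nabla\phi,p\rangle=\phi+\phi^*(\nabla\phi)$. Cauchy–Schwarz, (T3) and (T4) give
$$\int e^{-\langle\nabla\phi(p),p\rangle/2}\sqrt{\det\nabla^2\phi(p)}\,dp\le\Big(\int e^{-\phi}\int e^{-\phi^*}\Big)^{1/2}\le(2\pi)^{d/2}.$$
This is a case of the functional affine isoperimetric inequality of [24].

Concavity of $\log\det$ gives $\log\det\nabla^2\phi(p)\ge\frac12(\mathcal L(x+p)+\mathcal L(x-p))$. Moreover,
$$\tfrac12\langle\xi(x+p)-\xi(x-p),p\rangle=|p|^2-\langle\nabla\phi(p),p\rangle .$$
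So if $g(p)$ is half the bracket in the lemma, then $\mathbb E_{\mathcal N}e^{g/2}\le1$. Apply (T1) given $x$ and average. ∎

### C.7 Proof of Lemma 6

**Averaged laws.** Let $P$ be the kernel of one step. Put $Q_0=\rho\otimes\mathcal N$ and $H=\mathrm{KL}(\rho\|\pi)$. After line 2 of the epoch, the state has law
$$\bar Q=\sum_{k\ge0}\alpha(1-\alpha)^kQ_0P^k=\alpha Q_0+(1-\alpha)\bar QP .$$
Define also the probability measure
$$\widetilde Q=\frac{2\bar Q-\alpha Q_0}{2-\alpha}=\frac{\bar Q+(1-\alpha)\bar QP}{2-\alpha}.$$

Apply Lemma 2 conditionally on $y$. The chain rule gives
$$\mathrm{KL}(Q_0P^k\|\pi\otimes\mathcal N)\le(H+7k\delta)e^{51\eta^2k}.$$
By (4) and convexity, each of $Q_0,\bar Q,\bar QP,\widetilde Q$ has relative entropy at most
$$H^+=(1+\Lambda^{-4})H+C\sigma\delta .\tag{14}$$

Under $\bar Q$, let $\bar\rho$ be the law of $x$, let $\nu$ be the law of $y=x+p$, and let $\rho_y$ be the law of $x$ given $y$. Set
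$$I=\mathrm{KL}(\nu\|e^{-V}),\qquad D_1=H^+-\mathrm{KL}(\bar\rho\|\pi),\qquad D_2=H^+-I .$$
Both $D_1$ and $D_2$ are nonnegative, and $\mathbb E_\nu\mathrm{KL}(\rho_y\|\pi_y)\le D_2$.

If line 3 does nothing, the output entropy is $H^+-D_1$. Otherwise, Lemma 3(ii) bounds it by $I+\frac{19}{20}D_2+4\delta$. Hence
$$\mathrm{KL}(\rho'\|\pi)\le H^+-\tfrac1{40}(D_1+D_2)+2\delta .\tag{15}$$
It remains to bound $D_1+D_2$ from below.

**A discrete virial identity.** The measure $\nu$ dominates $\alpha(\rho*\mathcal N)$, so it has a positive density. Let $T=\nabla\psi$ be its Brenier map to $e^{-V}$. Both measures have full support, so $\psi$ is finite and superlinear.

Put $\xi=\mathrm{id}-T$, $\mathcal L=\log\det\nabla^2\psi$ and $\Delta V=\mathbb E_\nu[V(y)-V(T(y))]$. By (T2) and (T3),
$$I=\mathbb E_\nu\mathcal L+\Delta V,\qquad \mathbb E_\nu|\xi|^2\le4\sigma^2I .\tag{16}$$
These terms are integrable because $I<\infty$ and $V$ has at most quadratic growth.

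Let $(x',p')$ follow $(x,p)\sim\bar Q$ by one step, so that $x'-p'=y$. Under $\bar Q$, the law of $x-p$ is therefore $\alpha(\rho*\mathcal N)+(1-\alpha)\nu\le2\nu$. Under $\widetilde Q$, the laws of $x+p$ and $x-p$ average to exactly $\nu$. In particular, the following quantities are finite for $Q=Q_0,\bar Q,\widetilde Q$:
$$A^\pm=\mathbb E_{\bar Q}\langle\xi(x\pm p),p\rangle,\qquad \mathcal F=\mathbb E\langle\xi(y),p'-p\rangle,$$
$$B(Q)=\tfrac12\mathbb E_Q\langle\xi(x+p)-\xi(x-p),p\rangle .$$

By definition, $A^+-A^-=2B(\bar Q)$. The equation for $\bar Q$ and the symmetry of $Q_0$ in $p$ give
$$A^-=-\alpha B(Q_0)+(1-\alpha)(A^++\mathcal F).$$
Eliminating $A^-$ yields
$$\alpha A^+=(2-\alpha)B(\widetilde Q)+(1-\alpha)\mathcal F .\tag{17}$$

**Bounding the three terms.** Let $\tilde\rho$ be the position marginal of $\widetilde Q$. Since $\bar\rho=\frac\alpha2\rho+(1-\frac\alpha2)\tilde\rho$, convexity gives
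$$(2-\alpha)\big(H^+-\mathrm{KL}(\tilde\rho\|\pi)\big)\le2D_1 .$$
Lemma 5 and the chain rule then imply
$$(2-\alpha)B(\widetilde Q)\le4D_1-(2-\alpha)\mathbb E_\nu\mathcal L .$$

Apply Lemma 4 with start $\rho_y$ and $z=T(y)$, and average over $y$. With (16), this gives
$$\mathcal F\le-2\Delta V+C\Lambda(D_2+\delta)+0.08I .$$

Finally, $\nabla V(y)=y-\mathbb E_{\pi_y}x$ and $\mathbb E[p\mid y]=y-\mathbb E_{\rho_y}x$. By (T2), they differ by at most $\sqrt{2\mathrm{KL}(\rho_y\|\pi_y)}$. The function $V$ is convex by Prékopa's theorem, so
$$A^+\ge\Delta V-2\sigma\sqrt{2ID_2}.$$

Insert these bounds into (17). The coefficient of $\Delta V$ is $\alpha+2(1-\alpha)=2-\alpha$, the same as that of $\mathbb E_\nu\mathcal L$. By (16) and $\alpha=1/(2\sigma)$,
$$(2-\alpha)I\le4D_1+\sqrt{2ID_2}+C\Lambda(D_2+\delta)+0.08I .$$
Since $\alpha\le\frac12$ and $\sqrt{2ID_2}\le I/4+2D_2$, we conclude that
$$H^+=I+D_2\le C\Lambda(D_1+D_2+\delta).$$
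Substituting into (15) and using (14) proves the lemma. ∎

## D. Counting Reflections

### D.1 Proof of Corollary 1

Start uniformly on $\mathbb B(0,r_0)$, where $r_0=\min\{r,\sqrt d/\omega\}$. With $Z=\int_Ke^{-\omega^2|x|^2/2}$, the initial entropy is at most
$$\frac d2+\log\frac{Z}{\mathrm{vol}\,\mathbb B(0,r_0)}\le d\log(e\gamma).$$
If $r_0=r$, this follows from $Z\le\mathrm{vol}\,\mathbb B(0,R)$. Otherwise use $Z\le(2\pi)^{d/2}\omega^{-d}$ and $\mathrm{vol}\,\mathbb B(0,r_0)\ge(2/\omega)^d$.

Lemma 3(i) with $s=C_1R$ and Pinsker's inequality give the number of runs. The entropy never increases, so $\mathbb E|v_t|^2\le6d\log(e\gamma)$ throughout. Since $\langle x,F\rangle\le0$, averaging (8) over the duration gives $O(d\gamma\log(e\gamma))$ reflections per run. ∎

### D.2 Proof of Lemma 7

Run Algorithm 1 with exact draws. At each truncated Gaussian draw, also run its replacement from the same state, and couple the two outputs maximally. The implementation agrees with this process until the first mismatch or the cap. We first bound the reflections of the coupled process.

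**Moments.** By Lemmas 1 and 6 and (14), every epoch has $\mathrm{KL}(\bar Q\|\pi\otimes\mathcal N)\le Cd\Lambda$. For $g\ge0$, the expected sum of $g$ over the states visited in an epoch is $2\sigma\,\mathbb E_{\bar Q}g$. It therefore suffices to study a run started from $(x,p)\sim\bar Q$.

From $f(x/2)\le f(x)/2$ and $K/2\subseteq K$, we get $\mathbb E_\pi e^{f/2}\le2^d$. So (T1) gives $\mathbb E|p|^2+\mathbb Ef(x)\le Cd\Lambda$.

Let $q(t)=x^\top\nabla^2f(tx)x$, so that $f(x)=\int_0^1(1-t)q(t)\,dt$. By Cauchy–Schwarz,
$$|\nabla f(x)|\le\int_0^{1-\delta}\sqrt{\eta q(t)}\,dt+\delta\eta R\le\sqrt{\eta\Lambda f(x)}+1 .$$
Thus $\mathbb E|\nabla f(x)|^2\le Cd\Lambda$.

Let $c_j=y-\nabla f(a_j)$ be the centers used for the anchor. Projection onto $K$ does not increase the distance to $x$, so (T5) gives $\mathbb E|a_{j+1}-x|^2\le2d+2\mathbb E|c_j-x|^2$. Also $c_0-x=p$ and
$$|c_{j+1}-x|\le|p|+|\nabla f(x)|+\eta|a_{j+1}-x| .$$
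By induction, $\mathbb E|c_j-x|^2\le Cd\Lambda$ for all $j$.

**Corrected runs.** Lemma 2 and (T1) give
$$\mathbb E|v_t|^2+\mathbb E|x_t-y|^2\le Cd\Lambda(1+t)e^{16\eta^2t}.$$
Since $\langle x,\nabla f(x)\rangle\ge0$, we have $\langle x,F\rangle\le R(|x-y|+1)$. By (8), a run of either duration makes at most $C(R\sqrt{d\Lambda}+d\Lambda)/r$ expected reflections.

**Replacement draws.** The starting ball lies in $K$, within distance one of $x$. Its entropy relative to $\mathcal N_K(c,I)$ is at most
$$H'=d\log\big(\gamma(2+2R)\big)+\tfrac12(|x-c|+1)^2,\qquad \mathbb EH'\le Cd\Lambda' .$$
Given $x$ and $c$, invariance, (T1) and (T5) bound $\mathbb E|v_t|^2+\mathbb E|x_t-c|^2$ by $C(d+H')$ during all the plain runs. By (8), each of them makes at most $C(R\sqrt{d\Lambda'}+d\Lambda')/r$ expected reflections.

There are $O(\sigma\Lambda^2)$ corrected runs in expectation, each preceded by $O(\Lambda\Lambda')$ plain runs. Since $\sigma/r\le C\gamma$, the expected total, including initialization, is at most
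$$\mathcal R=C\Lambda'^5\gamma(\sigma\sqrt d+d).$$

**Mismatches and the cap.** By Lemma 3(i) and Pinsker's inequality, a replacement has conditional mismatch probability at most $\sqrt{e^{-5\Lambda'}H'}$. The mean of this bound is at most $e^{-2\Lambda'}$. The probability of any mismatch is therefore at most
$$C\sigma\Lambda^3e^{-2\Lambda'}\le\delta/\gamma^2 .$$
Because of the cap, this event adds $O(1)$ to the expected number of reflections.

By Markov's inequality, the coupled process exceeds the cap with probability at most $\mathcal R\delta/\gamma^2$. By (2), the two failure probabilities sum to at most $\varepsilon/2$. ∎

## E. Proof of Main Result (Theorem 1)

With exact truncated Gaussian draws, Lemmas 1 and 6 bound the entropy after $\lceil\Lambda^2\rceil$ epochs by
$$e^{-\Lambda/C}\,\tfrac d2\log\kappa+C\Lambda\sigma\delta\le\varepsilon^2/8,$$
provided $C_0$ is large. Pinsker's inequality gives total variation error at most $\varepsilon/4$. The normalization adds at most $\varepsilon/4$, and Lemma 7 adds at most $\varepsilon/2$.

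The numbers of steps and clock rings are generated independently of the positions, and the cap can only reduce them. So there are $O(\sigma\Lambda^2)$ expected steps and $O(\sigma\Lambda^3)$ expected gradient evaluations. By (1) and (2),
$$\sigma\le\sqrt{\kappa/\eta}=\Lambda^{3/2}\max\{\kappa^{1/2}d^{1/4},\ \kappa^{2/3}d^{1/6}\}\le\Lambda^{3/2}N .$$
This proves the first two bounds. Lemma 7 gives the bound on reflections.

Each boundary call ends in a reflection, a clock ring or the end of a run. The last two kinds number $O(\sigma\Lambda^3\Lambda')$ in expectation, so the same bound holds for boundary calls. ∎
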